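\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\epsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CS}{\textsc{Count-Sketch}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\Lq}[1]{\Big\|\,#1\,\Big\|_{L_q}}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\colspace}{colsp}

\begin{document}

\title{One Learned Sketch for All Hessians of a\\ Generalized Linear Model with Bounded Curvature}
\author{Claude}
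\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learned sketch is trained once and then fixed, whereas the Hessian in a second order method changes at every step, and the points at which it is evaluated depend on the sketch. We determine how large a fixed sketch must be to approximate the Hessian everywhere. We consider objectives $\sum_i \ell_i(a_i^\top x)$ on $\R^d$ in which each $\ell_i''$ takes values in $[1/\kappa,1]$ and has at most two monotone pieces. Given overestimates of the leverage scores of the data matrix that sum to $O(d)$, we construct a sketch with one nonzero entry per column and $O(\kappa^2 d/\eps^2)$ rows which, with probability $0.99$, approximates the Hessians at all $x\in\R^d$ simultaneously within a factor $1\pm\eps$. For $\eps$ below an absolute constant and $2\le\kappa\le\eps d$, this size is optimal in the worst case among all matrices with one nonzero per column, even those chosen with full knowledge of the data. For the same parameters, a fixed weighted sample of rows can require $\Omega(\kappa d^2/\eps)$ rows. The upper bound comes from a general theorem showing that hashing, unlike sampling, pays only additively for the complexity of a family of row reweightings.
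\end{abstract}

\section{Introduction}

Many problems in convex optimization have the form of a generalized linear model,
\begin{equation}\label{eqn:glm}
\min_{x\in\cC} f(x),\qquad f(x)=\sum_{i=1}^n \ell_i(a_i^\top x),
\end{equation}
where $a_1^\top,\dots,a_n^\top$ are the rows of a tall matrix $A\in\R^{n\times d}$ and $\cC$ is convex. The Hessian of $f$ is $(D_xA)^\top(D_xA)$, where $D_x$ is diagonal with entries $\sqrt{\ell_i''(a_i^\top x)}$. The iterative Hessian sketch and the Newton sketch of Pilanci and Wainwright~\cite{PW16,PW17} save time by replacing $D_xA$ with $SD_xA$ for a matrix $S$ with few rows. If $S$ has one nonzero entry per column, as \CS{} does~\cite{CW17}, the product takes input-sparsity time. When such an $S$ is oblivious to $A$, however, it needs $\Omega(d^2)$ rows even for one Hessian~\cite{NN13,LL22}.

\paragraph{Learned Sketching.}
Following Indyk, Vakilian and Yuan~\cite{IVY19}, one can fit $S$ to the data. Li, Lin and Woodruff~\cite{LLW21} (see also~\cite{LLLVW23}) brought this idea to second order methods. They showed that an oracle for the rows of leverage score at least $\eps/d$ reduces the size of \CS{} to nearly linear in $d$, plus one row for each index the oracle reports. They also asked how a sketch for convex optimization should be learned, and whether the same learned sketch can be used in every iteration. Their embedding theorem concerns a single matrix. This is enough for least squares, where the Hessian is constant and reuse of a sketch is well understood~\cite{LP19}. For a varying Hessian they suggest training a new sketch for each round.

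Reuse is harder in~\eqref{eqn:glm} because the iterates depend on $S$. A guarantee that holds for all $x$ at once removes this difficulty for every algorithm, starting point and constraint set. Guarantees of this kind are known for a fixed subsample of the data on a bounded domain~\cite{EM15,HXBBM20}. For Gaussian sketches, Gajjar and Musco~\cite{GM21} obtained related nonlinear embeddings through a union bound over $n^{O(d)}$ subspaces. Such a union bound is costly for sparse sketches. It calls for failure probability $n^{-\Theta(d)}$, at which leverage score sampling uses more than $d^2$ rows, and the known bounds for sparse embeddings~\cite{CDDR24,Hei26} use more than $d$ nonzeros per column. The theorem of Bourgain, Dirksen and Nelson~\cite{BDN15} applies to arbitrary sets, but it loses logarithmic factors and requires polylogarithmically many nonzeros per column.

\paragraph{Our Contributions.}
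We show that one sketch suffices, and that the only thing to be learned is a ranking of the rows of $A$ by leverage score. Suppose that each $\ell_i''$ takes values in $[0,1]$ and has at most two monotone pieces, as for the logistic and pseudo-Huber losses. From overestimates of the leverage scores with sum $O(d)$, we build a matrix $S$ with a single $\pm1$ entry per column and $O(d/\eps^2)$ rows such that, with probability $0.99$,
\[
-\eps A^\top A\preceq (SD_xA)^\top(SD_xA)-\nabla^2f(x)\preceq \eps A^\top A\qquad\text{for all }x\in\R^d
\]
(Theorem~\ref{thm:main}). The size does not depend on $n$, on the norm of $x$, or on a Lipschitz constant of the Hessian. If also $\ell_i''\ge1/\kappa$, then $O(\kappa^2d/\eps^2)$ rows give relative error $\eps$.

We complement this with three worst-case lower bounds for relative error at all $x$ (Theorem~\ref{thm:lower}). They hold for $\kappa\ge2$ and $\eps$ below an absolute constant, and they allow the sketch to depend arbitrarily on $f$.
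\begin{itemize}[leftmargin=20pt,topsep=2pt,itemsep=0pt]
\item With one nonzero per column, $\Omega(\kappa^2d/\eps^2)$ rows are necessary when $\kappa\le\eps d$. In this range no training of positions or values improves on our bound by more than a constant factor.
\item A weighted sample needs $\Omega(\kappa d^2/\eps)$ rows. For constant $\kappa$ and $\eps$, both sampling and oblivious \CS{} thus need quadratic size, while a learned \CS{} has linear size. There is no such gap for one matrix, for which $O(d/\eps^2)$ reweighted rows suffice~\cite{BSS12}.
\item Any matrix at all needs $\Omega(d/\eps^2)$ rows when $\eps\ge d^{-1/2}$. For constant $\kappa$ and such $\eps$, our sketch is therefore optimal even among dense learned sketches.
\end{itemize}

Our main tool is Theorem~\ref{thm:transfer}. For a broad class of sketches with $m$ rows, it says that passing from one subspace to all reweightings of its rows by a family of complexity $V\le m$ increases the error bound by a constant factor plus $O(\sqrt{V/m})$. It applies to oblivious sketches as well, and extends the optimal sparse subspace embedding of Heidary~\cite{Hei26} to the guarantee displayed above with the same asymptotic parameters (Corollary~\ref{cor:oblivious}).

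\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
We write $C$ for absolute constants, which may change from line to line, and $\sigma_1,\sigma_2,\dots$ for independent uniform signs. For a random variable $X$, let $\|X\|_{L_q}=(\E|X|^q)^{1/q}$. The operator, Frobenius and nuclear norms are $\op{\cdot}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $D_w=\diag(w)$ for a weight vector $w\in\R^n$, and $\one_R$ for the indicator vector of a set $R$.

\paragraph{Leverage Scores.}
The matrix $A$ always has full column rank. If the columns of $U$ are an orthonormal basis of $\colspace(A)$, the leverage score $\tau_i(A)$ is the squared norm of row $i$ of $U$. \emph{Predicted scores} are numbers $\hat\tau_i\ge\tau_i(A)$, and their sum is denoted by $T$. Thus $T\ge d$. The predictions may come from a trained oracle. Scores with $T=O(d)$ can also be computed directly in $O(\nnz(A)\log n+\poly(d,\log n))$ time~\cite{CW17}.

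\paragraph{Sketches.}
A \emph{\CS-type} matrix has at most one nonzero entry in each column, with arbitrary positions and values. Its rows are called \emph{buckets}. A \emph{sampling} matrix has at most one nonzero entry in each row. The sparse Johnson--Lindenstrauss transform (SJLT) with $m$ rows and sparsity $s$ stacks $s$ independent \CS{} matrices with $m/s$ rows each and scales the result by $1/\sqrt s$.

\paragraph{Uniform Hessian Sketches.}
A function on $\R$ has \emph{two monotone pieces} if it is monotone on $(-\infty,c]$ and on $(c,\infty)$ for some $c$. A loss $\ell:\R\to\R$ is \emph{regular} if it is convex and twice continuously differentiable, and $\ell''$ has two monotone pieces. For $f$ as in~\eqref{eqn:glm}, put
\[
H(x)=\nabla^2f(x),\qquad H_S(x)=(SD_xA)^\top(SD_xA).
\]
We call $S$ a \emph{uniform $\eps$-sketch} for $f$ if
\begin{equation}\label{eqn:relative}
(1-\eps)H(x)\preceq H_S(x)\preceq(1+\eps)H(x)
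\end{equation}
holds for every $x\in\R^d$.

\paragraph{Families of Reweightings.}
A nonempty set $\cF\subseteq[-1,1]^n$ has \emph{complexity at most $V$}, where $V\ge1$, if
\[
\E\sup_{w\in\cF}\Big|\sum_{i}\sigma_iw_iz_i\Big|\le\sqrt V\,\|z\|_2\qquad\text{for all }z\in\R^n.
\]
This property is preserved by restricting to a subset of the coordinates and by taking the closed convex hull.

\section{Learning-Augmented Embeddings of Reweighted Subspaces}

We first describe the sketch and bound its error on one subspace. We then extend the bound to a family of reweighted subspaces.

\subsection{Choosing the Positions}

A \emph{layered sketch} with $m$ rows is a matrix $(\Pi_1\ \Pi_2\ \cdots)$ whose blocks are independent, uniformly random $m\times m$ signed permutation matrices. The column indices of one block form a \emph{layer}. Each bucket thus receives exactly one index from each layer.

Given predicted scores, sort the rows of $A$ so that $\hat\tau_1\ge\hat\tau_2\ge\cdots$, and append zero rows with score $0$ until $m$ divides $n$. The \emph{ranked sketch} with parameter $m$ is
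\begin{equation}\label{eqn:S}
S=\begin{pmatrix}I_m&0\\0&S'\end{pmatrix},\qquad S'\text{ a layered sketch with $m$ rows}.
\end{equation}
It has $2m$ rows and one $\pm1$ entry per column. Keeping the heaviest rows intact is the idea of~\cite{LLW21}. The layers ensure that none of the other buckets receives much leverage.

\begin{lemma}\label{lem:one}
Let $S$ be a layered sketch, and let $U$ be a matrix with rows $u_i^\top$ and $\op{U}\le1$. Suppose that $0<\gamma\le1$ and $\sum_{\text{layers }J}\max_{i\in J}\|u_i\|_2^2\le\gamma$. Then $\E\op{U^\top(S^\top S-I)U}^2\le C\gamma$.
\end{lemma}

The proof is in Appendix~\ref{sec:proof_one}. It bounds the second moment of a characteristic polynomial and applies Jensen's formula, a method we take from Bordenave, Chafa\"{\i} and Garc\'{\i}a-Zelada~\cite{BCG22} and Mohanty and Rajaraman~\cite{MR25}. The step from a zero-free disk to an operator norm adapts the Ihara--Bass arguments of~\cite{FM17,BBK20}.

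\subsection{From One Subspace to All Reweightings}

Call a random $m\times n$ matrix \emph{admissible} if it is a layered sketch, or if its columns are independent, symmetrically distributed unit vectors with covariance $I_m/m$. The second case includes \CS{} and the SJLT.

\begin{theorem}\label{thm:transfer}
Let $S$ be admissible and put $N=S^\top S-I$. Let $U\in\R^{n\times d}$ satisfy $\op U\le1$, let $\cF$ have complexity at most $V$, and let $1\le q\le V$. Suppose that $\big\|\op{\tilde U^\top N\tilde U}\big\|_{L_q}\le\Delta$ for every $\tilde U\in\R^{n\times2d}$ that has the same row norms as $U$ and satisfies $\op{\tilde U}\le1$. Then
\[
\Lq{\sup_{w,w'\in\cF}\op{U^\top D_wND_{w'}U}}\le C\Big(\Delta+\sqrt{\frac Vm}+\frac Vm\Big).
\]
\end{theorem}

The theorem follows from decoupling and the following maximal inequality. Both proofs are in Appendix~\ref{sec:proof_transfer}.

\begin{lemma}\label{lem:maximal}
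Let $S$ be admissible, $\op U\le1$, $\cF$ of complexity at most $V$, and $1\le q\le V$. For every bounded nonempty set $Q\subseteq\R^m$,
\[
\Lq{\sup_{w\in\cF,\,v\in Q}\|U^\top D_wS^\top v\|_2}\le C\Lq{\sup_{v\in Q}\|U^\top S^\top v\|_2}+C\sqrt{\frac Vm}\,\sup_{v\in Q}\|v\|_2 .
\]
\end{lemma}

The closest earlier result is the maximal inequality for VC classes of Bednorz and Lata{\l}a~\cite[Theorem~8.2]{BL14}, and we too rely on their theorem on Bernoulli processes. In their inequality the dependence on the VC dimension multiplies the main term. Here $\sqrt V$ multiplies only the standard deviation of a single bilinear form $v^\top SUy$. For unit vectors this is at most $1/\sqrt m$, however sparse $S$ is, and so $V$ is added to $d$ in the sketch size.

\begin{corollary}\label{cor:family}
Let $\eps,\delta\in(0,1)$, let $\cF$ have complexity at most $V$, and let the predicted scores of $A$ have sum $T$. If $m\ge C(T+V)/(\delta\eps^2)$, then with probability at least $1-\delta$ the ranked sketch satisfies
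\begin{equation}\label{eqn:family}
\big|\|SD_wAy\|_2^2-\|D_wAy\|_2^2\big|\le\eps\|Ay\|_2^2\qquad\text{for all }w\in\cF,\ y\in\R^d.
\end{equation}
\end{corollary}
\begin{proof}
The first $m$ rows contribute no error. Let $U$ consist of the remaining rows of an orthonormal basis of $\colspace(A)$. Every squared row norm in a layer is at most the average predicted score of the $m$ rows preceding that layer. Hence Lemma~\ref{lem:one} applies to $S'$ with $\gamma=T/m$, for every contraction with the same row norms as $U$. Apply Theorem~\ref{thm:transfer} with $q=2$, $\Delta=C\sqrt{T/m}$ and $V+1$ in place of $V$, followed by Markov's inequality.
\end{proof}

\section{Hessian Sketch}

The reweightings that occur in~\eqref{eqn:glm} have complexity linear in $d$. The proofs omitted from this section are in Appendix~\ref{sec:proof_hessian}.

\begin{lemma}\label{lem:vc}
If each $\phi_i:\R\to[0,1]$ has two monotone pieces, then $\{(\phi_i(a_i^\top x))_{i\le n}:x\in\R^d\}$ has complexity at most $Cd$.
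\end{lemma}

Taking $\phi_i=\sqrt{\ell_i''}$ in Corollary~\ref{cor:family} and using $T\ge d$ gives our main upper bound.

\begin{theorem}\label{thm:main}
Suppose that the losses are regular with $\ell_i''\le1$, and that the predicted scores of $A$ have sum $T$. Let $\eps,\delta\in(0,1)$ and let $S$ be the ranked sketch with $m\ge CT/(\delta\eps^2)$. With probability at least $1-\delta$,
\begin{equation}\label{eqn:additive}
-\eps A^\top A\preceq H_S(x)-H(x)\preceq\eps A^\top A\qquad\text{for all }x\in\R^d.
\end{equation}
Consequently, if $\kappa\ge1$ and $m\ge C\kappa^2T/(\delta\eps^2)$, then with probability at least $1-\delta$ the bound~\eqref{eqn:relative} holds at every $x$ with $H(x)\succeq A^\top A/\kappa$. If all $\ell_i''\ge1/\kappa$, this makes $S$ a uniform $\eps$-sketch.
\end{theorem}

Once $S$ has been drawn, an optimization method needs no further randomness or training. The next corollary gives the step accuracy on which the analysis of the Newton sketch in~\cite{PW17} is based. It holds however the point, the gradient and the constraints depend on $S$.

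\begin{corollary}\label{cor:newton}
Suppose that~\eqref{eqn:relative} holds at $x$, with $H=H(x)\succ0$ and $\eps<1$. Let $g\in\R^d$ and let $\cC$ be nonempty, closed and convex. Let $p$ minimize $g^\top p+\frac12p^\top Hp$ subject to $x+p\in\cC$, and let $\hat p$ be the minimizer with $H_S(x)$ in place of $H$. Then $\|H^{1/2}(\hat p-p)\|_2\le\frac{\eps}{1-\eps}\|H^{1/2}p\|_2$.
\end{corollary}

Without predictions, logarithmically many nonzeros per column are enough. The small failure probability of the SJLT also lets us replace $\kappa$ by a covering number.

\begin{corollary}\label{cor:oblivious}
Suppose that the losses are regular, and let $\eps,\delta\in(0,\frac12)$ and $M\ge1$. There are $m=O((d+\log(M/\delta))/\eps^2)$ and $s=O(\log(dM/\delta)/\eps)$ for which the SJLT has the following properties.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item If all $\ell_i''\le1$, then~\eqref{eqn:additive} holds with probability at least $1-\delta/M$.
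\item Let $X_1,\dots,X_M\subseteq\R^d$ be fixed before $S$ is drawn, and suppose that $\ell_i''(a_i^\top x)\le4\ell_i''(a_i^\top x')$ for all $i$ whenever $x,x'$ lie in the same $X_j$. Then with probability at least $1-\delta$, \eqref{eqn:relative} holds on all of $\bigcup_jX_j$.
\end{enumerate}
\end{corollary}

For example, the logistic loss satisfies $|(\log\ell'')'|\le1$. In the norm $\|Ax\|_\infty$, part (ii) therefore covers all points within distance $1/4$ of a fixed curve of length $L$, such as a piece of the regularization path, with $M=O(1+L)$.

\begin{remark}
Let $\psi$ be the integral of a function $\psi':\R\to[0,1]$ with two monotone pieces, such as the ReLU or the sigmoid, applied entrywise. Then $v=\psi(Ax)-\psi(Ax')$ equals $D_wA(x-x')$, where $w$ is the average of $\psi'(Az)$ over the segment from $x'$ to $x$. By Lemma~\ref{lem:vc} and Corollary~\ref{cor:family}, with probability $0.99$ a ranked sketch with $O(T/\eps^2)$ rows satisfies $\|Sv\|_2^2=\|v\|_2^2\pm\eps\|A(x-x')\|_2^2$ for all $x,x'$. This is a sparse counterpart, with a different error term, of the embeddings in~\cite{GM21}.
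\end{remark}

\section{Lower Bounds}

The following bounds hold for each individual matrix $S$, and hence for the output of any learning algorithm. The proof is in Appendix~\ref{sec:proof_lower}.

\begin{theorem}\label{thm:lower}
Let $d\ge7$, $\kappa\ge2$ and $0<\eps\le2^{-16}$. There is a regular loss $\ell$ with $1/\kappa\le\ell''\le1$ such that, for each of the following statements, some matrix $A$ of rank $d$ makes it true of every uniform $\eps$-sketch $S$ for $\sum_i\ell(a_i^\top x)$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item If $S$ is of \CS{} type, it has $\Omega\big(\frac{\kappa d}{\eps}\min\{\frac\kappa\eps,d\}\big)$ rows.
\item If $S$ is a sampling matrix, it has $\Omega(\kappa d^2/\eps)$ rows.
\item With no restriction on its entries, $S$ has $\Omega(d\min\{\eps^{-2},d\})$ rows.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:main} for the exact leverage scores, this determines the optimal size.

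\begin{corollary}\label{cor:tight}
Let $\eps\le2^{-16}$ and $2\le\kappa\le\eps d$. In the worst case over $A$ and over regular losses with $1/\kappa\le\ell_i''\le1$, the smallest uniform $\eps$-sketch of \CS{} type has $\Theta(\kappa^2d/\eps^2)$ rows.
\end{corollary}

\begin{remark}
For constant $\eps$ and larger $\kappa$, sampling matches part (i) up to a logarithm. Round each $\ell_i''$ down to a multiple of $\eps/\kappa$. This changes the true and the sampled Hessians by a factor $1\pm\eps$. The rounded weights are determined by the position of $x$ relative to $O(n\kappa/\eps)$ hyperplanes, so they take $(n\kappa/\eps)^{O(d)}$ values, and each reweighted matrix has leverage scores at most $2\kappa\tau_i(A)$. By the matrix Chernoff bound~\cite{Tro12} and a union bound, $O(\kappa d^2\eps^{-2}\log(n\kappa/\eps))$ rows sampled by leverage score suffice.
\end{remark}

\section{Conclusion}

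For regular losses of bounded curvature, predicted leverage scores are enough to build one \CS-type matrix that approximates the Hessian at every point. Its size is optimal in the range of Corollary~\ref{cor:tight}, and for constant $\kappa\ge2$ and small constant $\eps$ it is smaller by a factor of order $d$ than what sampling can guarantee. We have not determined the exact dependence on $\eps$ when $\kappa>\eps d$, and we have not optimized the constants or the factor $1/\delta$ in Theorem~\ref{thm:main}. Our lower bounds concern accuracy at all points. They leave open whether a smaller fixed sketch can serve the iterates of one particular run.

\begin{thebibliography}{HXBBM20}
\small\setlength{\itemsep}{0pt}
\bibitem[BBK20]{BBK20} F.~Benaych-Georges, C.~Bordenave, and A.~Knowles. Spectral radii of sparse random matrices. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56, 2020.
\bibitem[BCG22]{BCG22} C.~Bordenave, D.~Chafa\"{\i}, and D.~Garc\'{\i}a-Zelada. Convergence of the spectral radius of a random matrix through its characteristic polynomial. \emph{Probab. Theory Related Fields}, 182, 2022.
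\bibitem[BDN15]{BDN15} J.~Bourgain, S.~Dirksen, and J.~Nelson. Toward a unified theory of sparse dimensionality reduction in Euclidean space. \emph{Geom. Funct. Anal.}, 25, 2015.
\bibitem[BL14]{BL14} W.~Bednorz and R.~Lata{\l}a. On the boundedness of Bernoulli processes. \emph{Ann. of Math.}, 180, 2014. Theorem numbers refer to arXiv:1305.4292.
\bibitem[BSS12]{BSS12} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41, 2012.
\bibitem[CDDR24]{CDDR24} S.~Chenakkod, M.~Derezi\'nski, X.~Dong, and M.~Rudelson. Optimal embedding dimension for sparse subspace embeddings. In \emph{STOC}, 2024.
\bibitem[CW17]{CW17} K.~L. Clarkson and D.~P. Woodruff. Low-rank approximation and regression in input sparsity time. \emph{J. ACM}, 63, 2017.
\bibitem[EM15]{EM15} M.~A. Erdogdu and A.~Montanari. Convergence rates of sub-sampled Newton methods. In \emph{NIPS}, 2015.
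\bibitem[FM17]{FM17} Z.~Fan and A.~Montanari. How well do local algorithms solve semidefinite programs? In \emph{STOC}, 2017.
\bibitem[GM21]{GM21} A.~Gajjar and C.~Musco. Subspace embeddings under nonlinear transformations. In \emph{ALT}, 2021.
\bibitem[Hei26]{Hei26} D.~Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
\bibitem[HXBBM20]{HXBBM20} H.~Hendrikx, L.~Xiao, S.~Bubeck, F.~Bach, and L.~Massouli\'e. Statistically preconditioned accelerated gradient method for distributed optimization. In \emph{ICML}, 2020.
\bibitem[IVY19]{IVY19} P.~Indyk, A.~Vakilian, and Y.~Yuan. Learning-based low-rank approximations. In \emph{NeurIPS}, 2019.
\bibitem[LL22]{LL22} Y.~Li and M.~Liu. Lower bounds for sparse oblivious subspace embeddings. In \emph{PODS}, 2022.
\bibitem[LLLVW23]{LLLVW23} Y.~Li, H.~Lin, S.~Liu, A.~Vakilian, and D.~P. Woodruff. Learning the positions in CountSketch. In \emph{ICLR}, 2023.
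\bibitem[LLW21]{LLW21} Y.~Li, H.~Lin, and D.~P. Woodruff. Learning-augmented sketches for Hessians. arXiv:2102.12317, 2021.
\bibitem[LP19]{LP19} J.~Lacotte and M.~Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019.
\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[MR25]{MR25} S.~Mohanty and A.~Rajaraman. Eigenvalue bounds for random matrices via zerofreeness. arXiv:2509.25471, 2025.
\bibitem[NN13]{NN13} J.~Nelson and H.~L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. In \emph{STOC}, 2013.
\bibitem[PW16]{PW16} M.~Pilanci and M.~J. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem[PW17]{PW17} M.~Pilanci and M.~J. Wainwright. Newton sketch: a near linear-time optimization algorithm with linear-quadratic convergence. \emph{SIAM J. Optim.}, 27, 2017.
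\bibitem[Tro12]{Tro12} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Ver18]{Ver18} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:one}}\label{sec:proof_one}

Let $t_i=\|u_i\|_2^2$. Discard the indices with $t_i=0$, together with their columns in $S$. Write $h(i)$ and $\sigma_i$ for the bucket and the sign of column $i$, and put
\[
N=S^\top S-I,\qquad \Lambda=\diag(t_i),\qquad W=UU^\top-\Lambda,\qquad F(z)=\det(I-zNW).
\]
The $t_i$ in any one bucket sum to at most $\gamma$, and $(UU^\top)^2\preceq UU^\top$. Therefore
\begin{equation}\label{eqn:facts}
t_i\le\gamma,\qquad \op{S\Lambda S^\top}\le\gamma,\qquad \sum_it_i\le m\gamma,\qquad W_{jj}=0,\qquad\sum_iW_{ij}^2\le t_j .
\end{equation}
Set $R=1/(1300\sqrt\gamma)$. We first show that
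\begin{equation}\label{eqn:second}
\E|F(z)|^2\le2\qquad\text{for all complex $z$ with }|z|=R.
\end{equation}

\paragraph{Averaging over the signs.}
Let $N^0_{ij}=1$ if $i\ne j$ and $h(i)=h(j)$, and let $N^0_{ij}=0$ otherwise. By the Cauchy--Binet formula,
\[
F(z)=\sum_{|J|=|K|}(-z)^{|J|}\Big(\prod_{i\in J\triangle K}\sigma_i\Big)\det N^0_{J,K}\,\det W_{K,J}.
\]
Call a set of indices \emph{crowded} if each of its elements shares a bucket with another of its elements. Suppose that $\det N^0_{J,K}\ne0$. Then $J\cup K$ is crowded, and up to permutations $N^0_{J,K}$ is block diagonal with one square block per bucket. A block of size $k$ is the all-ones matrix minus a contraction. Its largest singular value is at most $k+1\le2^k$ and the others are at most $1$. Hence $|\det N^0_{J,K}|\le2^{|J|}$.

In $\E_\sigma|F(z)|^2$, only quadruples $(J,K,J',K')$ with $J\triangle K=J'\triangle K'$ and with nonzero minors contribute. Their union $X$ is crowded, and each $i\in X$ lies in exactly two or four of the sets. A given $X$ thus arises from at most $7^{|X|}$ quadruples. For $i\in X$ let
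\[
\rho_i(X)^2=t_i\sum_{j\in X}W_{ij}^2/t_j ,
\]
which is the squared norm of row $i$ of $\hat W=\Lambda^{1/2}W\Lambda^{-1/2}$ restricted to $X$. By Hadamard's inequality,
\[
(\det W_{K,J})^2=\det\hat W_{J,K}\det\hat W_{K,J}\le\prod_{i\in J}\rho_i(X)\prod_{i\in K}\rho_i(X).
\]
Each quadruple therefore contributes at most $\prod_{i\in X}2R\rho_i(X)(1+2R\rho_i(X))$. By~\eqref{eqn:facts}, $\sum_{i\in X}\rho_i(X)^2\le\gamma|X|$. Since $2R\sqrt\gamma\le1$, the AM--GM inequality gives $\prod_{i\in X}(1+2R\rho_i(X))\le2^{|X|}$. We obtain
\begin{equation}\label{eqn:expansion}
\E|F(z)|^2\le\sum_X(28R)^{|X|}\,\Pr\{X\text{ is crowded}\}\prod_{i\in X}\rho_i(X).
\end{equation}

\paragraph{Averaging over the positions.}
Let $|X|=k\ge1$. We claim that
\begin{equation}\label{eqn:crowded}
\Pr\{X\text{ is crowded}\}\le(8k/m)^{k/2}.
\end{equation}
This is trivial for $k>m/2$. Otherwise reveal the buckets of the elements of $X$ one at a time. Given the past, each is uniform on a set of at least $m-k$ buckets, so it repeats an earlier bucket with probability at most $2k/m$. A crowded set has at least $k/2$ repeats. A union bound over their positions gives $2^k(2k/m)^{k/2}$, which is~\eqref{eqn:crowded}.

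\paragraph{Summing over the sets.}
Let $\omega_{ij}=W_{ij}^2/(t_it_j)$. These weights are symmetric, vanish on the diagonal, and satisfy $\sum_it_i\omega_{ij}\le1$. Also $\rho_i(X)=t_i(\sum_{j\in X}\omega_{ij})^{1/2}$. Take a maximum cut $X=Y\sqcup Y'$ for the weights $\omega$. Every vertex sends at least half of its weight across the cut, so
\[
\prod_{i\in X}\rho_i(X)\le2^{k/2}\sqrt{G(Y,Y')G(Y',Y)},\qquad G(Y,Y')=\prod_{j\in Y'}t_j\prod_{i\in Y}\Big(t_i\sum_{j\in Y'}\omega_{ij}\Big).
\]
Fix $a+b=k$. Summing first over $Y$ and then over $Y'$ gives
\[
\sum_{|Y|=a,\,|Y'|=b}G(Y,Y')\le\frac{k^a}{a!}\cdot\frac{(m\gamma)^b}{b!}.
\]
By the Cauchy--Schwarz inequality and $k!\ge(k/e)^k$,
\begin{equation}\label{eqn:sets}
\sum_{|X|=k}\prod_{i\in X}\rho_i(X)\le2^{k/2}\sum_{a+b=k}\frac{(km\gamma)^{k/2}}{a!\,b!}\le\Big(\frac{8e^2m\gamma}{k}\Big)^{k/2}.
\end{equation}
Substituting~\eqref{eqn:crowded} and~\eqref{eqn:sets} into~\eqref{eqn:expansion} gives $\E|F(z)|^2\le\sum_{k\ge0}(224eR\sqrt\gamma)^k\le2$. This proves~\eqref{eqn:second}.

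\paragraph{From the determinant to the norm.}
Let $r$ be the largest number in $(0,R]$ such that $F$ has no zero in $|z|<r$. Since $F(0)=1$, Jensen's formula gives
\[
\frac Rr\le\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|F(Re^{\mathrm i\theta})|\,d\theta\Big)\le\Big(\frac1{2\pi}\int_0^{2\pi}|F(Re^{\mathrm i\theta})|^2\,d\theta\Big)^{1/2}.
\]
Hence $\E r^{-2}\le2/R^2\le C\gamma$. It remains to show that $\xi=\op{U^\top NU}$ is at most $4/r$.

Let $z$ be real with $|z|<r$. The matrix $B=\Lambda^{1/2}N\Lambda^{1/2}$ is a difference of two positive semidefinite matrices of norm at most $\gamma$, so $I+zB\succeq I/2$. Thus $I+zN\Lambda$ is invertible, and
\[
M(z):=(I+zN\Lambda)^{-1}N=N-zN\Lambda^{1/2}(I+zB)^{-1}\Lambda^{1/2}N
\]
is symmetric. From $I-zNW=(I+zN\Lambda)(I-zM(z)UU^\top)$ we get
\[
F(z)=\det(I+zN\Lambda)\det(I-zU^\top M(z)U).
\]
The symmetric matrix $I-zU^\top M(z)U$ is therefore nonsingular on $(-r,r)$. It equals $I$ at $z=0$, so it is positive definite on the whole interval. Consequently
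\[
zU^\top NU\preceq\big(1+2z^2\op{\Lambda^{1/2}NU}^2\big)I.
\]
By~\eqref{eqn:facts}, $\op{\Lambda^{1/2}NU}\le\sqrt\gamma\,(\op{SU}+1)\le\sqrt\gamma\,(\sqrt{1+\xi}+1)$. Letting $z\to\pm r$ yields $r\xi\le1+4r^2\gamma(2+\xi)$. Since $8r^2\gamma\le1$ and $4r\gamma\le1/2$, we conclude that $r\xi\le4$. \qed

\section{Proof of Theorem~\ref{thm:transfer}}\label{sec:proof_transfer}

The columns of an admissible sketch can be written as $\sigma_ic_i$, where the signs are independent of the unit vectors $c_i$ and $\E c_ic_i^\top=I_m/m$. Either the $c_i$ are independent, or each layer lists $e_1,\dots,e_m$ in an independent uniformly random order. We use two known results about a finite set $Z\subset\R^n$.

\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=2pt]
\item \emph{Contraction}~\cite[Theorem~4.12]{LT91}. If $\psi$ is $L$-Lipschitz with $\psi(0)=0$ and $q\ge1$, then $\|\max_{z\in Z}|\sum_i\sigma_i\psi(z_i)|\|_{L_q}\le2L\|\max_{z\in Z}|\sum_i\sigma_iz_i|\|_{L_q}$.
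\item \emph{The Bednorz--Lata{\l}a theorem}, combined with Talagrand's majorizing measure theorem~\cite[Theorem~1.1 and (1)]{BL14}. Let $b(Z)=\E\max_{z\in Z}|\sum_i\sigma_iz_i|$. Each $z\in Z$ can be written as $z'+z''$, and there are nested partitions $\mathcal A_0,\mathcal A_1,\dots$ of $\{z'':z\in Z\}$ with $|\mathcal A_k|\le2^{2^k}$, such that for all $z\in Z$,
\[
\|z'\|_1\le Cb(Z),\qquad\sum_{k\ge0}2^{k/2}\delta_k(z)\le Cb(Z).
\]
Here $\delta_k(z)$ is the Euclidean diameter of the cell of $\mathcal A_k$ that contains $z''$.
\end{enumerate}

\begin{lemma}\label{lem:chaining}
Let $\cF$ have complexity at most $V$, let $1\le q\le V$, and let $Z\subset\R^n$ be finite. Then
\[
\Lq{\sup_{w\in\cF,\,z\in Z}\Big|\sum_i\sigma_iw_iz_i\Big|}\le Cb(Z)+C\sqrt V\max_{z\in Z}\|z\|_2.
\]
\end{lemma}
\begin{proof}
The random seminorm $\Phi(v)=\sup_{w\in\cF}|\sum_i\sigma_iw_iv_i|$ satisfies $\Phi(v)\le\|v\|_1$. Changing $\sigma_i$ changes it by at most $2|v_i|$, so the bounded differences inequality gives
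\begin{equation}\label{eqn:tail}
\Pr\{\Phi(v)>(\sqrt V+t)\|v\|_2\}\le e^{-t^2/2}.
\end{equation}
Apply (b). For each cell of each $\mathcal A_k$, choose a point of $Z$ whose second component lies in that cell. Let $p_k(z)$ be the point chosen for the cell of $z''$. Take $k_0$ with $V\le2^{k_0}<2V$. Since $\delta_k(z)\to0$,
\[
z=p_{k_0}(z)+\big(z'-p_{k_0}(z)'\big)+\sum_{k>k_0}\big(p_k(z)''-p_{k-1}(z)''\big).
\]
Let $Z_{k_0}$ be the set of the vectors $p_{k_0}(z)$, and for $k>k_0$ let $Z_k$ be the set of the $k$-th terms of the series. The partitions are nested, so $|Z_k|\le2^{2^k}$. Let $\Theta\ge0$ be the least number such that $\Phi(v)\le\Theta\,2^{k/2}\|v\|_2$ for all $k\ge k_0$ and $v\in Z_k$. For $t\ge2$, \eqref{eqn:tail} gives
\[
\Pr\{\Theta>1+t\}\le\sum_{k\ge k_0}2^{2^k}e^{-t^22^k/2}\le2e^{-t^2V/4}.
\]
As $q\le V$, it follows that $\|\Theta\|_{L_q}\le C$. The $k$-th term of the series has norm at most $\delta_{k-1}(z)$, and $p_{k_0}(z)$ belongs to $Z$. Hence for every $z\in Z$,
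\[
\Phi(z)\le\Theta\sqrt{2V}\max_{v\in Z}\|v\|_2+Cb(Z)+C\Theta\,b(Z).\qedhere
\]
\end{proof}

For a sparse sketch the radius in Lemma~\ref{lem:chaining} can be large, and we will truncate to control it. This requires symmetrization, which remains valid for layers.

\begin{lemma}\label{lem:symm}
Let $S$ be admissible and $q\ge1$. For bounded measurable functions $g_{i,t}$, with $t$ ranging over a finite set,
\[
\Lq{\max_t\Big|\sum_i\big(g_{i,t}(c_i)-\E g_{i,t}(c_i)\big)\Big|}\le4\Lq{\max_t\Big|\sum_i\sigma_ig_{i,t}(c_i)\Big|}.
\]
\end{lemma}
\begin{proof}
For independent columns this is the usual symmetrization inequality. For a layered sketch, identify each layer with $\mathbb Z_m$. Choose $a\in\mathbb Z_m$ uniformly and let $\iota$ be the involution that maps $i$ to $a-i$ within each layer. Given all the $c_j$, the vector $c_{\iota(i)}$ is uniform on $\{e_1,\dots,e_m\}$, so $\E_ag_{i,t}(c_{\iota(i)})=\E g_{i,t}(c_i)$. By convexity it suffices to bound, for a fixed $\iota$, the $L_q$ norm of
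\[
\max_t\Big|\sum_{i<j=\iota(i)}\big(g_{i,t}(c_i)+g_{j,t}(c_j)-g_{i,t}(c_j)-g_{j,t}(c_i)\big)\Big|.
\]
Exchanging $c_i$ and $c_j$ preserves the joint distribution, negates the summand of the pair $\{i,j\}$ for all $t$, and leaves the other summands unchanged. We may therefore multiply the summands by independent signs. Now split the sum into four. Since $(c_{\iota(i)})_i$ has the same distribution as $(c_i)_i$, each part is distributed as $\sum_{i\in J}\sigma_ig_{i,t}(c_i)$ for a fixed set $J$. By Jensen's inequality, adding the terms with $i\notin J$ does not decrease the $L_q$ norm of the maximum.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:maximal}]
For $t=(v,y)$ with $v\in Q$ and $\|y\|_2\le1$, let $Y_i(t)=(v^\top c_i)(Uy)_i$. Then $v^\top SD_wUy=\sum_i\sigma_iw_iY_i(t)$. By monotone convergence we may let $t$ range over a finite set. Put
\[
\beta=\Lq{\max_t\Big|\sum_i\sigma_iY_i(t)\Big|},\qquad\nu=\frac1{\sqrt m}\sup_{v\in Q}\|v\|_2,\qquad\theta=\frac{\nu}{\sqrt V}.
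\]
We may assume $\nu>0$. We have $\sum_i\E Y_i(t)^2\le\nu^2$, and our goal is the bound $C(\beta+\sqrt V\nu)$. For every nonnegative $L$-Lipschitz $\psi$ with $\psi(0)=0$, Lemma~\ref{lem:symm} and (a) give
\begin{equation}\label{eqn:psi}
\Lq{\max_t\sum_i\psi(Y_i(t))}\le\max_t\sum_i\E\psi(Y_i(t))+8L\beta.
\end{equation}
Let $\bar Y_i(t)$ be the point of $[-\theta,\theta]$ nearest to $Y_i(t)$. Apply~\eqref{eqn:psi} to $\psi(u)=(|u|-\theta)_+\le u^2/\theta$. Since $|w_i|\le1$, this gives
\[
\Lq{\sup_{w,t}\Big|\sum_i\sigma_iw_i\big(Y_i(t)-\bar Y_i(t)\big)\Big|}\le\sqrt V\nu+8\beta.
\]
Next apply~\eqref{eqn:psi} to $\psi(u)=\min\{u^2,\theta^2\}$, which is $2\theta$-Lipschitz. The radius $r=\max_t\|\bar Y(t)\|_2$ then satisfies
\[
V\|r\|_{L_q}^2\le V\|r^2\|_{L_q}\le V\nu^2+16\sqrt V\nu\beta\le(\sqrt V\nu+8\beta)^2.
\]
Finally, condition on the $c_i$, apply Lemma~\ref{lem:chaining} to the set $Z$ of vectors $\bar Y(t)$, and take the $L_q$ norm over the $c_i$. By (a), $\|b(Z)\|_{L_q}\le2\beta$. So the truncated part also contributes at most $C(\beta+\sqrt V\nu)$.
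\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Form a random set $J$ by including each layer (or each index, if the columns are independent) independently with probability $1/2$. Let $K$ be its complement. Let $P_J,P_K$ be the coordinate projections and put $S_J=SP_J$, $S_K=SP_K$. The entry $N_{ij}$ vanishes when $i=j$ or when $i$ and $j$ lie in the same layer. Hence $N=4\,\E_J\,S_J^\top S_K$, and it suffices to bound, for each fixed $J$,
\[
\Gamma=\Lq{\sup_{w,w'\in\cF}\op{(S_JD_wU)^\top S_KD_{w'}U}}.
\]
After their zero columns are deleted, $S_J$ and $S_K$ are independent admissible sketches. The matrix $\tilde U=(P_JU\ \ P_KU)$ is a contraction with the same row norms as $U$. Looking at the blocks of $\tilde U^\top N\tilde U$, we find that $\op{(S_JU)^\top S_KU}$ has $L_q$ norm at most $\Delta$, and that $\op{S_JU}$ and $\op{S_KU}$ have $L_q$ norm at most $\sqrt{1+\Delta}$.

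Let $\eta=\sqrt{V/m}$. We apply Lemma~\ref{lem:maximal} three times. First, for $S_K$ with $Q$ the unit ball,
\[
\Gamma_1:=\Lq{\sup_{w'}\op{S_KD_{w'}U}}\le C\big(\sqrt{1+\Delta}+\eta\big).
\]
Second, for $S_K$ conditionally on $S_J$, with $Q=\{S_JUy:\|y\|_2\le1\}$,
\[
\Gamma_2:=\Lq{\sup_{w'}\op{(S_JU)^\top S_KD_{w'}U}}\le C\big(\Delta+\eta\sqrt{1+\Delta}\big).
\]
Third, for $S_J$ conditionally on $S_K$, with $Q=\{S_KD_{w'}Uy:w'\in\cF,\ \|y\|_2\le1\}$,
\[
\Gamma\le C(\Gamma_2+\eta\Gamma_1)\le C(\Delta+\eta+\eta^2).
\]
The last step uses $\eta\sqrt\Delta\le\Delta+\eta^2$.
\end{proof}

\section{Proofs of Lemma~\ref{lem:vc} and Corollaries~\ref{cor:newton} and~\ref{cor:oblivious}}\label{sec:proof_hessian}

\begin{proof}[Proof of Lemma~\ref{lem:vc}]
Write $\phi_i(u)=\int_0^1\one\{\phi_i(u)>\theta\}\,d\theta$. For fixed $\theta$, the set $\{\phi_i>\theta\}$ is a union of two disjoint, possibly empty, intervals. The indicator of an interval is a difference of the indicators of two upward closed subsets of $\R$. By the triangle inequality it suffices to bound the complexity of the indicator vectors of the sets
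\[
R_x=\{i:a_i^\top x\in L_i\},\qquad x\in\R^d,
\]
where the $L_i$ are fixed upward closed sets.

This family has VC dimension at most $d$. Indeed, any $d+1$ indices support a nontrivial relation $\sum_i\lambda_ia_i=0$. Suppose that on these indices $R_x$ is $\{i:\lambda_i>0\}$ and $R_{x'}$ is its complement. Then $\lambda_ia_i^\top(x-x')>0$ whenever $\lambda_i\ne0$, which contradicts the relation. Hence the covering numbers of the family at scale $u\in(0,1)$, in $L_2$ of any probability measure, are at most $(2/u)^{Cd}$~\cite[Theorem~8.3.18]{Ver18}. Dudley's inequality for the measure with weights $z_i^2/\|z\|_2^2$ gives $\E\sup_x|\sum_{i\in R_x}\sigma_iz_i|\le C\sqrt d\,\|z\|_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:newton}]
Write $\hat H=H_S(x)$ and $u=p-\hat p$. The optimality conditions are $(g+\hat H\hat p)^\top u\ge0$ and $(g+Hp)^\top u\le0$. Subtracting them gives $u^\top\hat Hu\le u^\top(\hat H-H)p$. By~\eqref{eqn:relative}, $(1-\eps)\|H^{1/2}u\|_2^2\le\eps\|H^{1/2}u\|_2\|H^{1/2}p\|_2$.
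\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:oblivious}]
We use the moment bound of Heidary~\cite[Proposition~2.2 and Section~7]{Hei26}, which is not needed elsewhere in this paper. For an SJLT with $m/s\ge2$, a matrix $U$ with $k$ orthonormal columns, and an even integer $q\ge2$, it gives
\[
\big\|\op{U^\top(S^\top S-I)U}\big\|_{L_q}\le Ck^{1/q}\Big(\sqrt{\frac{k+q}m}+\frac{k+q}m+\frac qs\Big).
\]
The same bound holds for a contraction with $k$ columns, by passing to an orthonormal basis of its column space. Take $q=2\lceil\log(2dM/\delta)\rceil$, $k=2d$, $s=\lceil Cq/\eps\rceil$, and $m$ a multiple of $s$ of order $(d+q)/\eps^2$. Apply Theorem~\ref{thm:transfer} with $V=Cd+q$, and then Markov's inequality. For any matrix with $d$ columns and any family of complexity $O(d)$, this shows that~\eqref{eqn:family} holds with $\eps/4$ in place of $\eps$, except with probability $e^{-q}\le\delta/M$. Part (i) follows from Lemma~\ref{lem:vc}.

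For (ii), fix a nonempty $X_j$. Let $\phi_i=\sqrt{\ell_i''}$ and $b_i=\sup_{x\in X_j}\phi_i(a_i^\top x)$, which is finite. Use the matrix $D_bA$ and the functions $\min\{1,\phi_i/b_i\}$, taken to be $0$ when $b_i=0$. They have two monotone pieces, so Lemma~\ref{lem:vc} applies. For $x\in X_j$ the reweighted matrix is $D_xA$, and $A^\top D_b^2A\preceq4H(x)$. This gives~\eqref{eqn:relative} on $X_j$, and a union bound over $j$ finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:proof_lower}

Let $\mu=\kappa^{-1/2}$, so that $1-\mu\ge1/4$. Choose $\ell$ with $\ell''=\phi^2$, where
\[
\phi(u)=\mu+(1-\mu)\min\{1,\max\{0,u\}\}.
\]
This loss is regular and $1/\kappa\le\ell''\le1$. Call a weight vector \emph{realizable} if it equals $\phi(Ax)$ for some $x$. A uniform $\eps$-sketch preserves $\|D_wv\|_2^2$ within a factor $1\pm\eps$ for all realizable $w$ and all $v\in\colspace(A)$.

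\paragraph{The instance for (i) and (ii).}
Let $k=\lfloor(d-1)/3\rfloor\ge2$ and $L=\lfloor\kappa k/(2^{13}\eps)\rfloor$, so that $L\ge16k\ge d$. Divide $n=kL$ indices into $k$ blocks of size $L$. Let $\colspace(A)$ be a $d$-dimensional space that contains the indicators of the blocks and the vectors $(p(i))_{i\le n}$ for all polynomials $p$ of degree at most $2k$. These vectors span at most $3k+1\le d$ dimensions.

If $\zeta\in[0,1]^n$ is supported on a set $R$ with $|R|\le k$, then $\mu\one+(1-\mu)\zeta$ is realizable. To see this, interpolate $\zeta$ on $R$ by a polynomial of degree less than $k$, and subtract a large multiple of $\prod_{j\in R}(u-j)^2$ to make it negative at all other indices.

Let $B$ be a union of at most two blocks. We claim that
\begin{equation}\label{eqn:kernel}
\|z\|_2^2<k/4\quad\text{whenever $Sz=0$, $\|z\|_\infty\le1$, and $z$ has support $R\subseteq B$ with $|R|\le k$.}
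\end{equation}
Apply the three realizable weights given by $\zeta=\one_R/2$ and $\zeta=(\one_R\pm z)/2$ to the vector $\one_B$. This produces vectors $v$ and $v\pm(1-\mu)z/2$, all with the same image under $S$. Averaging over the two signs,
\[
(1-\eps)\Big(\|v\|_2^2+\frac{(1-\mu)^2}4\|z\|_2^2\Big)\le\|Sv\|_2^2\le(1+\eps)\|v\|_2^2.
\]
Since $\|v\|_2^2\le k+2L/\kappa$, we get $\|z\|_2^2\le256\eps(k+2L/\kappa)\le k/256+k/16$, which proves~\eqref{eqn:kernel}.

\paragraph{Proof of (i).}
Consider the first $b=\min\{k,\lfloor L/(4k)\rfloor\}$ blocks, and suppose that $S$ has $m\le bL/2$ rows. Assign zero columns to arbitrary buckets. Among the $bL$ indices there are at least $(bL-m)/2\ge bL/4$ disjoint pairs that share a bucket. There are at most $b^2$ unions of one or two of these blocks, so one such union $B$ contains at least $L/(4b)\ge k$ of the pairs. Each pair supports a vector of $\ell_\infty$ norm $1$ in the kernel of $S$. The sum of $\lfloor k/2\rfloor$ of these vectors contradicts~\eqref{eqn:kernel}. Hence $m>bL/2=\Omega\big(\frac{\kappa d}\eps\min\{\frac\kappa\eps,d\}\big)$.

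\paragraph{Proof of (ii).}
If $S$ had $k$ zero columns in one block, their indicator vector would contradict~\eqref{eqn:kernel}. So $S$ has at least $k(L-k)=\Omega(\kappa d^2/\eps)$ nonzero columns. A sampling matrix has at least as many rows as nonzero columns.

\paragraph{Proof of (iii).}
Now let $b=\lfloor d/2\rfloor$ and $k=\min\{b,\lfloor2^{-24}\eps^{-2}\rfloor\}\ge3$. Use $n=bk\ge d$ indices $(j,a)\in[b]\times[k]$, viewed as $b$ blocks of size $k$. Let $\colspace(A)$ be a $d$-dimensional space that contains all vectors $(\beta_j+\alpha_a)_{j,a}$. Write $N=S^\top S-I$ in $k\times k$ blocks $N_{jj'}$. If $S$ has $m$ rows, then $-1$ is an eigenvalue of $N$ with multiplicity at least $n-m$. It therefore suffices to prove that $\|N\|_*\le n/2$.

Suppose that a realizable weight vector has blocks $w_1,\dots,w_b$. Applying it to the vectors that are constant on each block shows that
\begin{equation}\label{eqn:blocks}
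\op{(w_j^\top N_{jj'}w_{j'})_{j,j'}}\le\eps k.
\end{equation}

We first treat the diagonal blocks. Every $w_j\in[\mu,1]^k$ occurs, so $g(u)=u^\top N_{jj}u$ is at most $\eps k$ in absolute value on this cube. The cube has half-width at least $1/8$. Taking second differences at its center gives $|g|\le128\eps k$ on $[-1,1]^k$. By polarization, $|\xi^\top N_{jj}\xi'|\le256\eps k$ for all sign vectors $\xi,\xi'$. The entries of an orthogonal matrix are inner products of unit vectors, so Grothendieck's inequality, whose constant is less than $2$, gives $\|N_{jj}\|_*\le512\eps k$. The diagonal blocks thus contribute at most $512\eps n$ to $\|N\|_*$.

For the other blocks, fix $J\subseteq[b]$. For $u,v\in\R^k$ let $M(u,v)$ be the matrix $(u^\top N_{jj'}v)_{j\in J,\,j'\notin J}$. For $P\subseteq[k]$ let $w_P=\mu\one+(1-\mu)\one_P$. If $P\subseteq P'$, then taking $\alpha=\one_P+\one_{P'}$ and $\beta_j\in\{-1,0\}$ gives each block either $w_P$ or $w_{P'}$, as we please. By~\eqref{eqn:blocks}, $\op{M(w_P,w_{P'})}\le\eps k$ whenever one of $P,P'$ contains the other. Since $(1-\mu)\one_P=w_P-w_\emptyset$, such pairs also satisfy $\op{M(\one_P,\one_{P'})}\le64\eps k$. For arbitrary $P$ and $Q$,
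\[
M(\one_P,\one_Q)=M(\one_{P\cap Q},\one_Q)+M(\one_{P\setminus Q},\one_{P\cup Q})-M(\one_{P\setminus Q},\one_{P\setminus Q})
\]
has norm at most $192\eps k$. Therefore $\|M(\xi,\xi')\|_F\le768\eps k\sqrt b$ for all sign vectors $\xi,\xi'$. Square this bound and average over uniformly random $\xi$, $\xi'$ and $J$ to obtain
\[
\sum_{j\ne j'}\|N_{jj'}\|_F^2\le4b(768\eps k)^2.
\]
The nuclear norm is at most $\sqrt n$ times the Frobenius norm, so these blocks contribute at most $1536\eps\sqrt k\,n$. In total $\|N\|_*\le2048\eps\sqrt k\,n\le n/2$. Hence $m\ge bk/2=\Omega(d\min\{\eps^{-2},d\})$. \qed

\end{document}
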